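# Global Optimality of Linearized Perturbed Augmented Lagrangian Methods for Nonnegative Low-Rank Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative Burer–Monteiro factorization of $k$-means is a standard test problem for nonconvex augmented Lagrangian methods. These methods are observed to solve it globally, but existing theory gives only stationarity or local convergence. We prove a global guarantee. Under a deterministic separation condition, a KKT point is a global minimizer if and only if it passes one eigenvalue test per column. Splitting the columns that fail the test turns the linearized perturbed augmented Lagrangian method into a global method: from every feasible starting point, it finds an $\epsilon$-global solution in $\mathcal O(\epsilon^{-1})$ iterations. The bounds on the number of iterations and of columns are independent of the number of data points and of their dimension. For Gaussian mixtures with a fixed number of equal clusters at comparable distances, these results hold down to the information-theoretic threshold for exact recovery, in every dimension. We also prove that the model satisfies, at every nonzero point, the regularity condition assumed in earlier complexity analyses.

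## 1. Introduction.

Augmented Lagrangian methods for nonconvex problems are analyzed as methods for finding stationary points, but they are used to find minimizers. Clustering shows this gap clearly. Let the rows of $A\in\mathbb R^{m\times d}$ be data points $a_1,\dots,a_m$, to be divided into $k$ clusters. Factorizing the Peng–Wei semidefinite relaxation [17] with a nonnegative factor [9, 20] gives

$$\min_{X\in\mathbb R^{m\times r}}\ -\langle AA^T,XX^T\rangle\quad\text{s.t.}\quad XX^T\mathbf 1=\mathbf 1,\quad X\ge0,\quad \operatorname{Tr}(XX^T)\le k. \tag{1}$$

El Bourkhissi, Necoara, Patrinos and Tran-Dinh [5] tested their linearized perturbed augmented Lagrangian method (LIPAL) on a version of this model. They report successful clustering from random starts when the data lie in disjoint balls. This paper proves that LIPAL, combined with a negative curvature step, solves (1) globally on separated data.

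***Related work.*** LIPAL combines the perturbed dual step of [6] with a Gauss–Newton primal step. The complexity bound in [5] is $\mathcal O(\epsilon^{-3})$ iterations for an $\epsilon$-KKT point. Related bounds for inexact augmented Lagrangian methods appear in [11, 20], where clustering is also a test problem, and $\mathcal O(\epsilon^{-2})$ is available for smooth problems [13]. These results concern stationarity and assume a regularity condition. For (1), that condition was examined in [20] under simplifying hypotheses on the iterates, including an inactive trace constraint and nearly orthonormal columns.

The convex relaxation is better understood. It is exact under separation conditions [7, 10], and Chen and Yang [4] showed that it attains the information-theoretic threshold for Gaussian mixtures. For two clusters, a variant of Lloyd's algorithm does so too [16]. However, the relaxation has $m^2$ variables.

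The closest work to ours is by Zhuang, Chen, Yang and Zhang [24]. In the exact recovery regime, they prove linear convergence of an augmented Lagrangian scheme for the factorized model *near* the solution; see also the recent account in [23]. Xu, Hou, Chen and Zhang [22] obtain global conclusions for a barrier formulation by *assuming* that its approximate second-order points are nearly optimal. They leave open whether the augmented Lagrangian approach can lead to a global guarantee.

***Drawback of rank-deficiency arguments.*** Without the constraint $X\ge0$, rank-deficient second-order points are global minimizers, and an eigenvector provides an escape from other stationary points once a column is added [3, 8]. In some planted models a fixed small rank suffices [2]. With $X\ge0$, local minimizers with a zero column remain global, by the argument of [1]. But deciding whether a zero column offers descent is now a copositivity problem, which is co-NP-complete in general [15]. A usable theorem must rely on a weaker condition that can be checked.

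***Our contribution.*** To our knowledge, we give the first guarantee of exact global optimality for a local method on (1) without a warm start.

(i) We show that, for separated data, it suffices to check curvature on the support of each column. KKT points that pass this test are exactly the global minimizers, for any number of columns (Theorem 1).

(ii) We prove that LIPAL with column splitting reaches an $\epsilon$-global solution from every feasible point in $\mathcal O(\epsilon^{-1})$ iterations. The hidden constant and the number of columns are independent of $m$ and $d$ (Theorem 2).

(iii) We prove the regularity condition of [5, 20] for (1), with an explicit constant and no assumption on the data (Theorem 3).

(iv) We show that (i) and (ii) hold at the Chen–Yang threshold for Gaussian mixtures, and for disjoint balls in high dimension (Theorem 4).

Splitting a cluster is an old device in vector quantization [12, 19], and a similar notion of splitting stability was used for neural networks in [14]. What is new here is that stability under splitting implies global optimality.

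***Paper organization.*** Section 2 states the model and Section 3 the algorithm. Section 4 contains the main theorems. Section 5 treats the regularity condition and Section 6 treats random data. All lemmas are proved in the Appendix.

***Basic notations.*** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Inequalities between vectors or matrices are entrywise. The columns of $X$ are $x_l$, and $Z=XX^T$ throughout. The indicator vector of a set $I$ is $\mathbf 1_I$, and $e=\mathbf 1/\sqrt m$. The normal cone of a convex set $\mathcal C$ at $X$ is $N_{\mathcal C}(X)$.

## 2. Problem Formulation and Model Assumptions.

For a symmetric matrix $G\in\mathbb R^{m\times m}$ and $k\ge2$, consider

$$\min_{X\in\mathcal C}\ f(X):=-\langle G,XX^T\rangle\quad\text{s.t.}\quad F(X):=XX^Te-e=0, \tag{2}$$

where $\mathcal C=\{X\ge0:\|X\|^2\le k\}$ and the number of columns is arbitrary. Thus $\|F\|$ is the root mean square error of the row sums of $Z$. We take the trace bound to be $k$, as in [20]. In [5] it is the number of columns $r$, and the two models agree when $r=k$.

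Fix a partition $I_1,\dots,I_k$ of $\{1,\dots,m\}$, unknown to the algorithm, with sizes $n_p\ge n$. Put

$$b=\frac mn\ge k,\qquad v_p=\frac{\mathbf 1_{I_p}}{n_p},\qquad Z^\star=\sum_pn_pv_pv_p^T,\qquad Q=I-Z^\star,\qquad f^\star=-\langle G,Z^\star\rangle .$$

Both $Z^\star$ and $Q$ are orthogonal projectors. For $i\in I_p$ and $q\neq p$, define the *margin*

$$g_{iq}=\big(G(v_p-v_q)\big)_i-\tfrac12\big(v_p^TGv_p-v_q^TGv_q\big).$$

If $G=AA^T$ and $\hat c_p$ are the centroids, then $2g_{iq}=\|a_i-\hat c_q\|^2-\|a_i-\hat c_p\|^2$.

**Assumption 1.** The matrix $G$ is scaled so that $\|G\|_2\le1$, and for some $\gamma\in(0,1]$:

(i) $g_{iq}\ge\gamma/n$ for all $q$ and all $i\notin I_q$;

(ii) $\eta:=\|G-Z^\star GZ^\star\|_2\le c_0\gamma^5b^{-12}$, where $c_0=2^{-40}$.

Condition (i) says that each point prefers its own cluster. Condition (ii) says that the noise is small in spectral norm. We have not optimized the constant or the exponents. Note that $\|QG\|_2\le\eta$. Averaging the margins over $i\in I_p$ gives

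$$\frac\gamma n\le d_{pq}:=\tfrac12(v_p-v_q)^TG(v_p-v_q)\le\frac{\|G\|_2}n. \tag{3}$$

For multipliers $y\in\mathbb R^m$ and $\lambda\in\mathbb R$, the gradient of the Lagrangian is $2SX$, where

$$S=\lambda I-G+\tfrac12(ye^T+ey^T). \tag{4}$$

**Definition 1.** A feasible $X$ is a *KKT point* if there are $y$ and $\lambda\ge0$ with

$$\lambda(k-\|X\|^2)=0,\qquad SX\ge0,\qquad\langle SX,X\rangle=0.$$

It is *split-stable* if these multipliers can be chosen so that also

$$z^TGz\le\lambda\|z\|^2\quad\text{whenever }\mathbf 1^Tz=0\text{ and }\operatorname{supp}z\subseteq\operatorname{supp}x_l\text{ for some }l. \tag{5}$$

For the variant with $\|X\|^2=k$, used in [22, 24], the sign of $\lambda$ is unrestricted.

For $G=AA^T$, condition (5) says that the scatter matrix of the points in each support has largest eigenvalue at most $\lambda$.

Condition (5) is implied by the weak second-order necessary condition at the equivalent factor $[X,X]/\sqrt2$. Indeed, add $z$ to one copy of $x_l$ and $-z$ to the other. This direction is tangent to all active constraints, and the Lagrangian has curvature $4(\lambda\|z\|^2-z^TGz)$ along it. Some condition beyond KKT is needed, since the single column $X=e$ is a KKT point for every $G$.

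The next definition lets us treat KKT points and algorithmic iterates together.

**Definition 2.** Let $\mu\in[1,\infty]$ and $\delta\ge0$. A point $X\in\mathcal C$ is *$(\mu,\delta)$-stationary* if there are $y$, $\lambda\ge-\eta$, and matrices $N\ge0$ and $U$ such that

$$F(X)=y/\mu,\quad\lambda(k-\|X\|^2)\le0,\quad SX=N+U,\quad\langle N,X\rangle=0,\quad\|U\|\le\delta.$$

## 3. A Linearized Perturbed Augmented Lagrangian Method with Column Splitting.

Let $J_X[D]=DX^Te+XD^Te$ be the derivative of $F$, and let

$$\Phi_\mu(X)=f(X)+\tfrac\mu2\|F(X)\|^2.$$

Algorithm 1 is the LIPAL iteration of [5] with anchor zero, penalty $\rho=\tau\mu$ and a warm-started dual variable. The perturbation parameter $\tau\in(0,1]$ is arbitrary.

> **Algorithm 1: $\mathrm{LIPAL}(X^0,\mu,\delta)$.**
>
> Set $\rho=\tau\mu$, $\beta=16k\mu/\tau$ and $y^0=\mu F(X^0)$. For $t=0,1,\dots$:
>
> 1. With $\ell_t(X)=F(X^t)+J_{X^t}[X-X^t]$, let $X^{t+1}$ minimize over $\mathcal C$ the function
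> $$\langle\nabla f(X^t),X\rangle+(1-\tau)\langle y^t,\ell_t(X)\rangle+\tfrac\rho2\|\ell_t(X)\|^2+\tfrac\beta2\|X-X^t\|^2 .$$
> 2. Set $y^{t+1}=(1-\tau)y^t+\rho F(X^{t+1})$.
> 3. If $\operatorname{dist}(-\nabla\Phi_\mu(X^{t+1}),N_{\mathcal C}(X^{t+1}))\le\delta$, return $X^{t+1}$.

The remaining parameters depend only on $k$, $b$ and $\gamma$:

$$\theta=\frac{\gamma}{2^{12}b^4},\qquad\zeta=\frac{\gamma\theta^2}2,\qquad\delta_0=\frac{\zeta^{3/2}}4,\qquad\mu_0=\frac1{\theta^2},$$

$$\sigma=\frac{\theta\zeta}{2\sqrt b},\qquad\nu=\frac{\sigma^2\theta\zeta}8,\qquad\bar r=\Big\lceil\frac{\mu_0k^2}{2\nu}\Big\rceil .$$

Assumption 1(ii) implies $\eta\le\delta_0$.

Zero columns are ignored in what follows. For each nonzero column, set

$$s_l=\mathbf 1^Tx_l,\qquad\pi_l=s_l^2/m\le\|x_l\|^2,\qquad T_l=\{i:X_{il}>\theta s_l/m\}.$$

Let $V_l$ be the space of vectors supported in $T_l$ and orthogonal to $\mathbf 1$. If $V_l\neq\{0\}$, let $z_l$ maximize $z^TGz$ over the unit vectors of $V_l$, with value $\zeta_l$. Call column $l$ *mixed* if $V_l\ne\{0\}$ and $\zeta_l\ge\zeta$.

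> **Procedure $\mathrm{SPLIT}(X)$.**
>
> 1. For each mixed column, let $h_l$ be the projection of $\sigma\sqrt{\pi_l}\,z_l$ onto $\{h\in V_l:|h|\le x_l\}$. Replace $x_l$ by the two columns $(x_l\pm h_l)/\sqrt2$.
> 2. If the squared norm of the matrix exceeds $k$, rescale it to $k$.
> 3. While there are more than $\bar r$ columns, take the two columns $x,x'$ of smallest norm. Delete one and rescale the other to squared norm $\|x\|^2+\|x'\|^2$, choosing the option with smaller $\Phi_{\mu_0}$.

**The proposed algorithm.** Splitting is used only at the first value of the penalty. The penalty is then increased geometrically, as in [5, Algorithm 2].

> **Algorithm 2: LIPAL with column splitting.**
>
> Choose any feasible $X$ and $\epsilon\in(0,1]$.
>
> 1. Set $X\leftarrow\mathrm{LIPAL}(X,\mu_0,\delta_0)$.
> 2. Compute $X'=\mathrm{SPLIT}(X)$. If $\Phi_{\mu_0}(X')\le\Phi_{\mu_0}(X)-\nu$, set $X\leftarrow X'$ and go to Step 1.
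> 3. Let $\mu_j=2^j\mu_0$, and let $K\ge0$ be the first index with $\mu_K\ge120b^3/(\gamma\epsilon)$. For $j=1,\dots,K$, set $X\leftarrow\mathrm{LIPAL}(X,\mu_j,2^{-j/2}\delta_0)$. Return $X$.

We assume that subproblems and eigenvectors are computed exactly. The subproblem in Algorithm 1 is a strongly convex quadratic with condition number at most $5/4$. Its gradient and the projection onto $\mathcal C$ cost $\mathcal O(mr)$ operations. For the matrices in Section 6, the product $GX$ costs $\mathcal O(mdr)$.

## 4. Convergence Analysis.

Assumption 1 is in force throughout this section. We first show that a stationary point either is close to $Z^\star$ or can be improved by splitting. We then show that stationary points close to $Z^\star$ are optimal.

### 4.1. Technical lemmas.

**Lemma 1 (Inner iterations).** *Let $\mu\ge1$, $X^0\in\mathcal C$ and $\Gamma=\Phi_\mu(X^0)-\min_{\mathcal C}\Phi_\mu$. Algorithm 1 stops within $1+128k\mu\Gamma/(\tau\delta^2)$ iterations. Its output $X$ is $(\mu,\delta)$-stationary and satisfies $\Phi_\mu(X)\le\Phi_\mu(X^0)$.*

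*Proof.* See Appendix. □

For $X\in\mathcal C$, we measure the error by

$$\omega=k-\langle Z^\star,Z\rangle=\|QX\|^2+(k-\|X\|^2),\qquad\mathcal E=\omega+b\|F(X)\|.$$

Let $t_{lp}=\mathbf 1_{I_p}^Tx_l/s_l$ be the share of column $l$ in cluster $p$. Choose $p(l)$ maximizing this share, and call $o_l=1-t_{l,p(l)}$ the *leak* of column $l$.

**Lemma 2 (Error bounds).** *Every $X\in\mathcal C$ satisfies*

$$f(X)-f^\star\ge\tfrac\gamma4\mathcal E-4b\|F(X)\|, \tag{6}$$

$$\sum_l\pi_lo_l\le\mathcal E\le2b\sum_l\pi_lo_l+2b\|F(X)\|, \tag{7}$$

$$\|Z-Z^\star\|^2\le2k\mathcal E+9\mathcal E^2. \tag{8}$$

*Moreover, for $\lambda=\gamma/2$ there is a $y$ such that each $Sv_q$ is nonnegative and vanishes on $I_q$.*

*Proof.* See Appendix. □

The next lemma is the global step. A large trace multiplier forces the columns to be almost constant on each cluster. A small multiplier makes mixed columns unstable. Put

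$$\mathcal E_0=8b^2\theta,\qquad\Pi=\sum_{l\text{ mixed}}\pi_l.$$

**Lemma 3 (Stationary points far from the solution).** *Let $X$ be $(\mu,\delta_0)$-stationary, with $\|F(X)\|\le2\sqrt k\,\theta$ and $\mathcal E>\mathcal E_0$. Then $\lambda<\zeta/4$ and $\Pi>\theta$.*

*Proof.* See Appendix. □

**Lemma 4 (Descent by splitting).** *Let $X$ be $(\mu_0,\delta_0)$-stationary, with $\lambda<\zeta/4$ and $\Pi>\theta$. Then $\Phi_{\mu_0}(\mathrm{SPLIT}(X))\le\Phi_{\mu_0}(X)-\nu$.*

*Proof.* See Appendix. □

Close to $Z^\star$, first-order information suffices.

**Lemma 5 (Stationary points near the solution).** *Let $X$ be $(\mu,\delta)$-stationary, with $\delta^2\le\delta_0^2\mu_0/\mu$ and $\mathcal E\le\mathcal E_0$. Then*

$$f(X)-f^\star+\langle y,F(X)\rangle\le\frac\gamma8\mathcal E+\frac{b^2}\mu. \tag{9}$$

*Proof.* See Appendix. □

### 4.2. Global optimality.

We allow a diagonal shift of $G$, because high-dimensional noise adds a large multiple of the identity to $AA^T$.

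**Theorem 1 (Split-stable points are global).** *Suppose that Assumption 1 holds and $m>k^2$. Consider (2) with $G$ replaced by $G+cI$, where $c\ge0$, and with any number of columns. A feasible $X$ is a split-stable KKT point if and only if $XX^T=Z^\star$. When there are at least $k$ columns, these are exactly the global minimizers.*

*The same holds for the variant with $\|X\|^2=k$, for every $c\in\mathbb R$.*

*Proof.* Let $X$ be split-stable with multipliers $(y,\lambda')$, and put $\lambda=\lambda'-c$. The matrix $S$ and condition (5) then take their stated forms in terms of $G$ and $\lambda$. In both variants, $\lambda(k-\|X\|^2)\le0$.

Some column support contains two indices from the same cluster. Otherwise every support has at most $k$ elements, which gives $m=\sum_ls_l^2\le k\|X\|^2\le k^2$. Let $z$ be the difference of the two corresponding coordinate vectors. Since $Z^\star z=0$, we have $z^TGz\ge-\eta\|z\|^2$, and (5) gives $\lambda\ge-\eta$. Hence $X$ is $(\infty,0)$-stationary.

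If a mixed column exists, then (5) gives $\lambda\ge\zeta$. The two conclusions of Lemma 3 therefore cannot both hold, so $\mathcal E\le\mathcal E_0$. Now (6) and (9) give

$$\tfrac\gamma4\mathcal E\le f(X)-f^\star\le\tfrac\gamma8\mathcal E.$$

Thus $\mathcal E=0$, and $Z=Z^\star$ by (8).

Conversely, suppose $XX^T=Z^\star$. Then $QX=0$, so each column is constant on each cluster. Since $Z^\star$ is block diagonal and $X\ge0$, each column is a multiple of some $v_p$. The multipliers of Lemma 2, with $\lambda'=c+\gamma/2$, make $X$ a KKT point. Every $z$ in (5) satisfies $Z^\star z=0$, so (5) follows from $\eta\le\gamma/2$.

Finally, by (6) and (8), every feasible $X$ satisfies $f(X)-c\|X\|^2\ge f^\star-ck$, with equality exactly when $Z=Z^\star$. □

Every partition into $k$ clusters gives a feasible point. For Gram matrices, it follows that $I_1,\dots,I_k$ is the unique solution of the $k$-means problem.

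### 4.3. Global convergence.

**Theorem 2 (Iteration complexity).** *Suppose that Assumption 1 holds. From any feasible starting point with $r_0$ columns, Algorithm 2 returns $X\in\mathcal C$ with*

$$|f(X)-f^\star|\le\epsilon,\qquad\|F(X)\|\le\epsilon,\qquad\|XX^T-Z^\star\|^2\le\epsilon. \tag{10}$$

*There is a universal polynomial $P$ such that the algorithm uses at most $P(b/\gamma)/(\tau\epsilon)$ LIPAL iterations and $P(b/\gamma)$ calls to SPLIT. Every LIPAL iterate has at most $\max\{r_0,P(b/\gamma)\}$ columns.*

*Proof.* On $\mathcal C$ we have $|f|\le k$. The initial value of $\Phi_{\mu_0}$ is at most $k$, and Steps 1 and 2 never increase it. Hence at most $2k/\nu$ splits are accepted, and each call in Step 1 has $\Gamma\le2k$. Each output of Step 1 also satisfies $\|F\|^2\le4k/\mu_0=4k\theta^2$.

Let $X_0$ be the point at which a split is rejected. Lemmas 3 and 4 imply $\mathcal E(X_0)\le\mathcal E_0$. Let $X_j$ be the output of stage $j$ in Step 3.

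Suppose $\mathcal E(X_j)\le\mathcal E_0$. From (6) and $4b\|F\|\le\mu_j\|F\|^2+4b^2/\mu_j$, we get

$$\Phi_{\mu_{j+1}}(X)-f^\star\ge\frac\gamma4\mathcal E(X)-\frac{4b^2}{\mu_j}\qquad\text{for all }X\in\mathcal C. \tag{11}$$

At $X_j$, the left side of (9) equals $\Phi_{\mu_{j+1}}(X_j)-f^\star$. Combining (9) and (11) yields

$$\mathcal E(X_j)\le\frac{40b^2}{\gamma\mu_j},\qquad\Phi_{\mu_{j+1}}(X_j)-f^\star\le\frac{6b^2}{\mu_j}. \tag{12}$$

Stage $j+1$ does not increase $\Phi_{\mu_{j+1}}$. So (11) and (12) give

$$\mathcal E(X_{j+1})\le\frac{40b^2}{\gamma\mu_j}\le\frac{40b^2\theta^2}{\gamma}\le\mathcal E_0.$$

By induction, (12) holds for all $j\le K$.

By (11) and (12), stage $j\ge1$ starts with $\Gamma\le10b^2/\mu_{j-1}$. Lemma 1 bounds its length by $1+2560\,kb^22^j/(\tau\delta_0^2)$. The choice of $K$ gives $2^K\le1/\epsilon$. Since $k\le b$, and $\mu_0$, $1/\delta_0$, $1/\nu$ and $\bar r$ are polynomially bounded in $b/\gamma$, summing over all calls proves the stated counts.

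Finally, (12) gives $\mathcal E(X_K)\le\epsilon/(3b)$ and $f(X_K)-f^\star\le\epsilon$. Inequality (6) gives $f(X_K)-f^\star\ge-4\mathcal E\ge-\epsilon$. Also $\|F(X_K)\|\le\mathcal E$, and (8) gives $\|Z-Z^\star\|^2\le3k\mathcal E\le\epsilon$. □

**Remark 1 (Exact recovery).** Rows of $Z^\star$ are equal within a cluster and at least $2/\sqrt m$ apart across clusters. Take $\epsilon=1/(4m)$. By (10), two indices then lie in the same cluster exactly when their rows of $XX^T$ are less than $1/\sqrt m$ apart. Algorithm 2 thus finds the exact partition in polynomially many iterations.

## 5. Discussion on Regularity Conditions.

The analysis in [5] assumes that the constraint violation is bounded by a multiple of $\operatorname{dist}(-J^TF,\partial^\infty g)$, where $g$ is the nonsmooth term. For (1), $g$ is the indicator of $\mathcal C$, so $\partial^\infty g=N_{\mathcal C}$. The condition fails at $X=0$, where the Jacobian vanishes. We show that this is the only exception. Here we use the unscaled constraint, as in [20].

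**Theorem 3 (Regularity).** *Let $k\ge2$, let $\varphi=XX^T\mathbf 1-\mathbf 1$, and let $J$ be the derivative of this map at $X$. Every nonzero $X\in\mathcal C$ satisfies*

$$\operatorname{dist}\big(-J^T\varphi,N_{\mathcal C}(X)\big)\ge\frac{\|\varphi\|}{5\Lambda},\qquad\text{where }\ \Lambda=\sqrt k+\frac{\sqrt m}{\|X^T\mathbf 1\|}.$$

Thus [5, Assumption 2(iii)] holds on every compact subset of $\mathcal C\setminus\{0\}$. Near the feasible set, $\Lambda$ is close to $\sqrt k+1$, whatever $m$ and $r$ are.

*Proof.* Assume $\varphi\ne0$. Put $s=X^T\mathbf 1$ and $w=Xs=\varphi+\mathbf 1$. Then

$$J[D]=Ds+XD^T\mathbf 1,\qquad\mathbf 1^Tw=\|s\|^2,\qquad\|X\|\le\min\{\sqrt k,\|s\|\}.$$

A direction $D$ is tangent to $\mathcal C$ if it is nonnegative on the zero entries of $X$ and, when $\|X\|^2=k$, satisfies $\langle D,X\rangle\le0$. For any such $D\neq0$, the distance is at least $-\langle\varphi,J[D]\rangle/\|D\|$.

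Write $\varphi=\varphi^+-\varphi^-$. Let $u_i=\varphi_i/w_i$ if $\varphi_i>0$, and $u_i=0$ otherwise. Define

$$D_0=-\operatorname{Diag}(u)X+\frac{\varphi^-s^T}{\|s\|^2},\qquad u'_l=\frac{(D_0^T\mathbf 1)_l}{s_l},\qquad D_1=D_0-\tfrac12X\operatorname{Diag}(u'),$$

with $u'_l=0$ for zero columns. We have $D_0s=-\varphi$ and $J[X\operatorname{Diag}(u')]=2XD_0^T\mathbf 1$. Hence $J[D_1]=-\varphi$. Moreover, $D_1$ is nonnegative on the zero entries of $X$.

Since $|u_i|\le\|\varphi\|$ and $|u'_l|\le(1+\sqrt m/\|s\|^2)\|\varphi\|$, we get $\|D_1\|\le\frac32\Lambda\|\varphi\|$. This settles the case $\|X\|^2<k$.

Now let $\|X\|^2=k$, and put $D_2=ws^T/\|s\|^2-X$. This direction is nonnegative on the zero entries of $X$, and

$$J[D_2]=0,\qquad-\langle D_2,X\rangle=\|D_2\|^2=k-\|w\|^2/\|s\|^2.$$

If $\|D_2\|^2\ge k/4$, take $D=D_1+\sqrt k\,\|D_1\|\,D_2/\|D_2\|^2$. It is tangent, $J[D]=-\varphi$, and $\|D\|\le3\|D_1\|$, which proves the bound.

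Otherwise $\|w\|^2>\frac{3k}4\|s\|^2\ge\frac32\|s\|^2$. Take $D=-X$. Since $\|s\|\ge\sqrt k$, the distance is at least

$$\frac{2(\|w\|^2-\|s\|^2)}{\sqrt k}\ge\frac{2\|w\|^2}{3\sqrt k}\ge\frac{\|s\|\|w\|}{\sqrt3}\ge\frac{\|w\|}2.$$

The bound follows because $\|\varphi\|\le\|w\|+\sqrt m\le\Lambda\|w\|$. □

## 6. Random Clustering Models.

Let $a_i=c_p+\xi_i$ for $i\in I_p$, where $|I_p|=n=m/k$ and the $\xi_i$ are independent and identically distributed. Assume

$$\Delta\le\|c_p-c_q\|\le\kappa\Delta\qquad(p\ne q).$$

For standard Gaussian noise, Chen and Yang [4] identified the threshold

$$\bar\Delta^2=4\Big(1+\sqrt{1+\frac{kd}{m\log m}}\Big)\log m.$$

For fixed $k$ and $\alpha>0$, the semidefinite relaxation recovers the partition with probability tending to one if $\Delta^2\ge(1+\alpha)\bar\Delta^2$. If $\Delta^2\le(1-\alpha)\bar\Delta^2$, no estimator does so uniformly over partitions and $\Delta$-separated centers.

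Let $P_e=I-ee^T$, and define

$$G_0=P_e(AA^T-c'I)P_e,\qquad G=G_0/\|G_0\|_2,$$

where $c'=d$ in case (a) below and $c'=0$ in case (b).

**Theorem 4 (Global optimality at the statistical limit).** *Fix $k\ge2$, $\kappa\ge1$ and $\alpha>0$. There are constants $\gamma>0$ and $d_0$, depending only on these, with the following property. Suppose that one of the following holds:*

*(a) $\xi_i\sim\mathcal N(0,I_d)$, the dimension $d=d(m)$ is arbitrary, and $\Delta^2\ge(1+\alpha)\bar\Delta^2$;*

*(b) $\xi_i$ has a fixed rotation-invariant law on the unit ball, $d\ge d_0$, and the centers are fixed with $\Delta\ge2+\alpha$.*

*Then, with probability tending to one as $m\to\infty$, the matrix $G$ satisfies Assumption 1 with $b=k$. On this event, every split-stable KKT point of (1) satisfies $XX^T=Z^\star$. Moreover, from every feasible point, Algorithm 2 achieves (10) in $\mathcal O(1/(\tau\epsilon))$ iterations with $\max\{r_0,\mathcal O(1)\}$ columns. The hidden constants depend only on $k$, $\kappa$ and $\alpha$.*

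*Proof.* Adding $w\mathbf 1^T+\mathbf 1w^T$ to a cost matrix changes neither the margins nor the split-stable KKT points, since the term is absorbed into $y$. The matrix $AA^T$ differs by such a term from $G_0+c'I$. By Theorems 1 and 2, it therefore suffices to verify Assumption 1. All estimates below hold with probability tending to one.

Write $A=C+\Xi$, where $C$ contains the centers and $\Xi$ the noise. Translating the data does not change $G_0$, so assume $\mathbf 1^TC=0$. Then $\|C\|_2\le\sqrt m\,\kappa\Delta$ and $Z^\star C=C$. We have $G_0=CC^T+E$, where

$$\|E\|_2\le2\|\Xi C^T\|_2+\|\Xi\Xi^T-c'I\|_2. \tag{13}$$

With $w=\hat c_p-\hat c_q$, the margins of $G_0$ are given by

$$2g^0_{iq}=2\langle a_i-\hat c_p,w\rangle+\|w\|^2-2c'/n. \tag{14}$$

We show below that $g^0_{iq}\ge c_\alpha\Delta^2$ for a constant $c_\alpha\in(0,1]$, and that $\|E\|_2/(m\Delta^2)$ is as small as we wish. These facts and (3) give

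$$c_\alpha n\Delta^2\le\|G_0\|_2\le2m\kappa^2\Delta^2.$$

Assumption 1 then holds with $\gamma=c_\alpha/(2k\kappa^2)$, because $\eta\le2\|E\|_2/(c_\alpha n\Delta^2)$.

*Case (a).* The number $\bar\Delta^2$ is the positive root of $x^2=8(x+2d/n)\log m$. Hence $h=\|c_p-c_q\|$ satisfies

$$h^4\ge8(1+\alpha)(h^2+2d/n)\log m, \tag{15}$$

and the same holds for $\Delta$.

An $m\times d$ standard Gaussian matrix satisfies $\|\Xi\Xi^T-dI\|_2=\mathcal O(\sqrt{md}+m)$ with probability at least $1-2\exp(-m)$ [21, Theorem 4.6.1]. Applying this also to the restriction of $\Xi$ to the row space of $C$, which has dimension at most $k$, gives $\|\Xi C^T\|_2=\mathcal O(m\Delta)$. By (13) and (15),

$$\frac{\|E\|_2}{m\Delta^2}=\mathcal O\Big(\frac1\Delta+\frac{\sqrt{d/m}+1}{\Delta^2}\Big)=\mathcal O\big((\log m)^{-1/2}\big).$$

Next, $w\sim\mathcal N(c_p-c_q,\frac2nI_d)$. Thus $\|w\|^2$ has mean $h^2+2d/n$ and variance $8h^2/n+8d/n^2=o(h^4)$. It follows that

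$$\|w\|^2=(1+o(1))h^2+2d/n.$$

The residual $a_i-\hat c_p$ is independent of the centroids and has law $\mathcal N(0,(1-1/n)I_d)$. A union bound over the pairs $(i,q)$ gives, with failure probability at most $km^{-\alpha/2}$,

$$\langle a_i-\hat c_p,w\rangle\ge-\|w\|\sqrt{(2+\alpha)\log m}.$$

Substituting in (14) and using (15), we obtain

$$2g^0_{iq}\ge\Big(1-\sqrt{\frac{1+\alpha/2}{1+\alpha}}-o(1)\Big)h^2,$$

as required.

*Case (b).* By the law of large numbers, $\hat c_p\to c_p$ and $\|\Xi\|_2^2\le2m/d$. Therefore

$$2g^0_{iq}\ge(\Delta-1)^2-1-o(1)\ge\frac{\alpha}{2+\alpha}\Delta^2-o(1).$$

By (13), $\|E\|_2/(m\Delta^2)=\mathcal O(d^{-1/2})$, which is small enough for $d\ge d_0$. □

## 7. Conclusions.

On separated data, one eigenvalue test per column distinguishes the global minimizers of the nonnegative clustering model from its other KKT points. With the corresponding splitting step, LIPAL solves the model globally from any feasible point, at a rate independent of the size of the data. For Gaussian mixtures, it reaches the same separation threshold as the semidefinite relaxation.

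The results have three limits. They do not cover LIPAL without splitting, nor do they establish the fixed-width hypothesis of [22]. Theorem 4 fixes $k$ and $\kappa$, whereas [4] allows slowly growing $k$ and arbitrary center configurations. Finally, our constants, although polynomial in $b/\gamma$, are far too large to guide practical parameter choices.

## Appendix

**Proof of Lemma 1.** On $\mathcal C$, the operator norm of $J_X$ is at most $M=2\sqrt k$, the map $X\mapsto J_X$ is $2$-Lipschitz, and $\|F\|\le k$. Thus $\nabla\Phi_\mu$ is Lipschitz with constant $L=7k\mu$.

Write $J_t=J_{X^t}$, $D^t=X^{t+1}-X^t$ and $w^t=y^t-\mu F(X^t)$. Then $w^0=0$, and the dual step reads

$$w^{t+1}=(1-\tau)\big(w^t-\mu(F(X^{t+1})-F(X^t))\big).$$

Fix $T$ and put $\mathsf D^2=\sum_{t<T}\|D^t\|^2$. Since $\|w^{t+1}\|\le(1-\tau)\|w^t\|+\mu M\|D^t\|$, Young's convolution inequality gives

$$M\Big(\sum_{t<T}\|w^t\|^2\Big)^{1/2}\le\frac{\mu M^2}\tau\mathsf D=\frac\beta4\mathsf D. \tag{16}$$

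The optimality condition of the subproblem is

$$-\nabla\Phi_\mu(X^t)-(1-\tau)J_t^Tw^t-(\rho J_t^TJ_t+\beta I)D^t\in N_{\mathcal C}(X^{t+1}). \tag{17}$$

Testing it against $-D^t$ and using the descent lemma gives

$$\Phi_\mu(X^{t+1})\le\Phi_\mu(X^t)-(\beta-L/2)\|D^t\|^2+M\|w^t\|\|D^t\|.$$

Sum over $t<T$. By (16) and $L/2\le\beta/4$,

$$\Phi_\mu(X^T)\le\Phi_\mu(X^0)-\tfrac\beta2\mathsf D^2.$$

By (17), the residual in Step 3 is at most $(L+\rho M^2+\beta)\|D^t\|+M\|w^t\|$. Since $L+\rho M^2\le3\beta/4$, the squares of the first $T$ residuals sum to at most $4\beta^2\mathsf D^2\le8\beta\Gamma$. This proves the iteration bound.

Finally, the elements of $N_{\mathcal C}(X)$ are the matrices $2\lambda X-2N$ with $\lambda\ge0$, $\lambda(k-\|X\|^2)=0$, $N\ge0$ and $\langle N,X\rangle=0$. Hence the output is $(\mu,\delta)$-stationary with $y=\mu F(X)$. □

**Proof of Lemma 2.** Put $u=\sum_pv_p$ and $W=\frac12(u\mathbf 1^T+\mathbf 1u^T)-Z^\star$. The diagonal blocks of $W$ vanish. For $p\ne q$, the block $(p,q)$ has the constant entry

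$$W_{pq}=\tfrac12(1/n_p+1/n_q)\in[1/m,1/n].$$

We have $\langle W,Z\rangle=\omega+\sqrt m\,u^TF$ and $\sqrt m\|u\|\le b$. Therefore

$$|\langle W,Z\rangle-\omega|\le b\|F\|. \tag{18}$$

The entries of $Z$ outside the diagonal blocks sum to $m\sum_l\pi_l(1-\sum_pt_{lp}^2)$. Since $o_l\le1-\sum_pt_{lp}^2\le2o_l$, we get

$$\sum_l\pi_lo_l\le\langle W,Z\rangle\le2b\sum_l\pi_lo_l.$$

Together with (18), this proves (7).

For (6), we use a dual certificate with rank-one blocks, following [7, 10]. Set $w_i=2(Gv_p)_i-v_p^TGv_p$ for $i\in I_p$, and

$$S_0=-G+\tfrac12(w\mathbf 1^T+\mathbf 1w^T).$$

Then $(S_0v_q)_i$ equals $g_{iq}$ for $i\notin I_q$ and $0$ for $i\in I_q$. In particular, $\langle S_0,Z^\star\rangle=0$. The restriction of $w$ to $I_p$ has norm at most $3/\sqrt{n_p}$, so $\sqrt m\|w\|\le3b$. Hence

$$f(X)-f^\star=\langle S_0,Z\rangle-\sqrt m\,w^TF\ge\langle S_0,Z\rangle-3b\|F\|. \tag{19}$$

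For $i\in I_p$ and $q\ne p$, let $r_{iq}=g_{iq}-\frac\gamma2W_{pq}\ge0$. Its mean over $I_p$ is

$$\hat r_{pq}=d_{pq}-\tfrac\gamma2W_{pq}=\hat r_{qp}\ge\frac\gamma{2n}.$$

Define $B\ge0$ with zero diagonal blocks and $B_{ij}=r_{iq}r_{jp}/\hat r_{pq}$ for $i\in I_p$, $j\in I_q$. The symmetric matrix $S_0-\frac\gamma2W-B$ annihilates every $v_q$. It is therefore unchanged by multiplication by $Q$ on both sides, and so equals $-Q(G+B)Q$.

On $I_p$ we have $r_{iq}-\hat r_{pq}=(QG(v_p-v_q))_i$, a vector of norm at most $\eta\sqrt{2/n}$. Each block of $QBQ$ thus has spectral norm at most $4\eta^2/\gamma$. Consequently,

$$\|Q(G+B)Q\|_2\le\eta+4k\eta^2/\gamma\le\gamma/4.$$

Since $\langle B,Z\rangle\ge0$ and $\|QX\|^2\le\omega$, we obtain $\langle S_0,Z\rangle\ge\frac\gamma2\langle W,Z\rangle-\frac\gamma4\omega$. With (18) and (19), this proves (6).

The matrix $S_0+\frac\gamma2(Q-W)$ has the form (4), with $\lambda=\gamma/2$ and $y=\sqrt m(w-\frac\gamma2u)$. Its product with $v_q$ has entries $r_{iq}$ outside $I_q$ and zero on $I_q$. This proves the last assertion of the lemma.

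For (8), use the orthogonal decomposition

$$Z-Z^\star=QZ+Z^\star ZQ+(Z^\star ZZ^\star-Z^\star).$$

The first two terms have squared norm at most $k\omega$ each. The third has the same norm as the $k\times k$ matrix

$$\Big(\frac{\mathbf 1_{I_p}^TZ\mathbf 1_{I_q}}{\sqrt{n_pn_q}}\Big)_{p,q}-I.$$

The off-diagonal entries of this matrix are nonnegative and sum to at most $\langle W,Z\rangle$. Its $p$th diagonal entry is

$$\sqrt m\,v_p^TF-\frac1{n_p}\sum_{q\ne p}\mathbf 1_{I_p}^TZ\mathbf 1_{I_q}.$$

The absolute values of these entries sum to at most $b\|F\|+\langle W,Z\rangle$. By (18), the third term has norm at most $3\mathcal E$. □

**Proof of Lemma 3.** The hypothesis on $F$ gives $2b\|F\|\le3b^2\theta$.

Suppose first that $\lambda\ge\zeta/4$. Then $\|X\|^2=k$, so $\omega=\|QX\|^2$. Since $\langle N,QX\rangle=-\langle N,Z^\star X\rangle\le0$,

$$\langle SX,QX\rangle\le\delta_0\sqrt\omega.$$

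On the other hand, $Qe=0$ and $y^TQF\ge0$, so

$$\langle SX,QX\rangle=\lambda\omega-\langle QGX,QX\rangle+\tfrac12y^TQF\ge\lambda\omega-\eta\sqrt{k\omega}.$$

Using $\eta\le\delta_0$, we get $\omega\le(\sqrt k+1)^2\zeta\le b\theta$. Hence $\mathcal E\le\mathcal E_0$, a contradiction.

Suppose next that $\Pi\le\theta$. Fix a column that is not mixed, and put $j_p=|T_l\cap I_p|$. If $p\ne q$ and $j_p,j_q>0$, consider

$$z=\frac{\mathbf 1_{T_l\cap I_p}}{j_p}-\frac{\mathbf 1_{T_l\cap I_q}}{j_q}\in V_l.$$

We have $Z^\star z=v_p-v_q$. By (3) and $\eta\le\zeta$,

$$\frac{2\gamma}n\le z^TZ^\star GZ^\star z\le(\zeta+\eta)\|z\|^2\le\frac{4\zeta}{\min\{j_p,j_q\}}.$$

Thus $\min\{j_p,j_q\}\le\theta^2n$. If $p$ maximizes $j_p$, it follows that $|T_l\setminus I_p|\le\theta^2m$.

The entries of $x_l$ outside $T_l$ sum to at most $\theta s_l$. By the Cauchy–Schwarz inequality,

$$o_ls_l\le\sum_{i\notin I_p}X_{il}\le\theta s_l+\theta\sqrt m\,\|x_l\|.$$

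Multiplying by $s_l/m$ gives $\pi_lo_l\le2\theta\|x_l\|^2$. Summing over all columns, $\sum_l\pi_lo_l\le\Pi+2k\theta$. Now (7) gives

$$\mathcal E\le2b(1+2k)\theta+3b^2\theta\le\mathcal E_0,$$

again a contradiction. □

**Proof of Lemma 4.** *The projection changes the direction little.* Fix a mixed column, and let $P_l$ be the orthogonal projector onto $V_l$. Then $P_lGz_l=\zeta_lz_l$. The vector

$$z^\circ=P_lZ^\star GZ^\star z_l/\zeta_l$$

satisfies $\|z_l-z^\circ\|\le\eta/\zeta\le\sqrt\zeta/4$.

The matrix $Z^\star$ maps the unit ball to vectors with entries at most $1/\sqrt n$ in absolute value, and $P_l$ at most doubles this bound. Hence

$$\sigma\sqrt{\pi_l}\,\|z^\circ\|_\infty\le\frac{2\sigma\sqrt{\pi_l}}{\zeta\sqrt n}=\frac{\theta s_l}m.$$

So $\sigma\sqrt{\pi_l}\,z^\circ$ lies in the convex set onto which we project. It follows that $h_l=\sigma\sqrt{\pi_l}(z_l+w)$ with $w\in V_l$ and $\|w\|\le\sqrt\zeta/4$. Therefore

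$$h_l^TGh_l=\sigma^2\pi_l\big(\zeta_l(1+2z_l^Tw)+w^TGw\big)\ge\tfrac34\zeta\sigma^2\pi_l.$$

The convex set contains $0$, so also $\|h_l\|^2\le\sigma^2\pi_l$.

*Splitting and rescaling.* Let $H=\sum_lh_lh_l^T$, summed over the mixed columns. Then

$$He=0,\qquad\operatorname{Tr}H\le\sigma^2\Pi,\qquad\langle G,H\rangle\ge\tfrac34\zeta\sigma^2\Pi.$$

The first two steps of SPLIT replace $Z$ by $(1-a)(Z+H)$, where $0\le a\le\sigma^2\Pi/k\le\sigma^2$. The change in $\Phi_{\mu_0}$ is exactly

$$-(1-a)\langle G,H\rangle+a\big(\langle G,Z\rangle-y^TZe\big)+\tfrac{\mu_0}2a^2\|Ze\|^2.$$

Stationarity gives

$$\langle G,Z\rangle-y^TZe=\lambda\|X\|^2-\langle U,X\rangle\le k(\zeta/4+\delta_0).$$

Also $\|Ze\|\le k$, $\Pi\le k$ and $\mu_0k\sigma^2/2\le\zeta^2/8$. The change is therefore at most

$$\sigma^2\Pi\Big(-\tfrac34(1-\sigma^2)\zeta+\tfrac\zeta4+\delta_0+\tfrac{\zeta^2}8\Big)\le-\tfrac14\sigma^2\Pi\zeta\le-2\nu.$$

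*Deleting columns.* We use Maurey's sampling argument [18]. Suppose there are $j>\bar r$ columns. The two smallest satisfy $\|x\|^2\|x'\|^2\le k^2/j^2$.

Keep $x$ or $x'$ at random, with probabilities proportional to their squared norms, and rescale as in SPLIT. This preserves the trace and the expectation of $Z$. The difference of two orthogonal projectors has spectral norm at most one, so the total variance of $F$ is at most $\|x\|^2\|x'\|^2$.

Since $f$ and $F$ are affine in $Z$, the better option increases $\Phi_{\mu_0}$ by at most $\mu_0k^2/(2j^2)$. Summing over $j>\bar r$ gives at most $\mu_0k^2/(2\bar r)\le\nu$. □

**Proof of Lemma 5.** We write $Z^\star$ as a weighted sum of corrected columns of $X$. Put $\bar o=\gamma/(128b)$, so that $\mathcal E_0=\bar o/(4b)$. Call a column *good* if $o_l\le\bar o$. Let $M_p$ be the sum of $\pi_l$ over the good columns with $p(l)=p$.

We have

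$$\sum_l\pi_lt_{lp}=\frac{n_p}m+\frac{\mathbf 1_{I_p}^TF}{\sqrt m}.$$

By (7), the left side differs from $M_p$ by at most $\sum_l\pi_lo_l/\bar o\le\mathcal E/\bar o$. Hence

$$|M_p-n_p/m|\le2\mathcal E/\bar o\le1/(2b).$$

For good columns, define

$$\alpha_l=\frac{n_{p(l)}}{mM_{p(l)}},\qquad D_l=s_lv_{p(l)}-x_l.$$

Then $|\alpha_l-1|\le4b\mathcal E/\bar o\le1$. For the other columns, set $\alpha_l=0$ and $D_l=0$. By construction,

$$Z^\star=\sum_l\alpha_l(x_l+D_l)(x_l+D_l)^T. \tag{20}$$

For a good column, $QD_l=-Qx_l$ and $\|Z^\star D_l\|^2\le2b\pi_lo_l^2\le\frac\gamma{64}\pi_lo_l$. Therefore

$$\sum_l\|Z^\star D_l\|^2\le\frac\gamma{64}\mathcal E,\qquad\sum_l\|D_l\|^2\le2\mathcal E. \tag{21}$$

Every column satisfies $\|x_l\|^2\le\|Qx_l\|^2+b\pi_l$, and the weights $\pi_l$ of the columns that are not good sum to at most $\mathcal E/\bar o$. Thus

$$\sum_l(1-\alpha_l)^2\|x_l\|^2\le\frac{4bk\mathcal E}{\bar o}+\mathcal E+\frac{b\mathcal E}{\bar o}\le\frac{5b^2\mathcal E}{\bar o}. \tag{22}$$

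Since $\mathbf 1^TD_l=0$, the multiplier $y$ drops out of $D_l^TSD_l$. Using $\lambda\ge-\eta$, we get

$$D_l^TSD_l\ge-\|Z^\star D_l\|^2-2\eta\|D_l\|^2.$$

Let $N_l$ and $U_l$ be the columns of $N$ and $U$. Then $Sx_l=N_l+U_l$, $x_l^TN_l=0$ and $D_l^TN_l\ge0$. Expanding (20) and applying (21) and (22) gives

$$
\begin{aligned}
\langle S,Z-Z^\star\rangle&\le\sum_l\alpha_l\big(\|Z^\star D_l\|^2+2\eta\|D_l\|^2\big)+\sum_l\big((1-\alpha_l)x_l-2\alpha_lD_l\big)^TU_l\\
&\le\Big(\frac\gamma{32}+8\eta\Big)\mathcal E+3b\delta\sqrt{\mathcal E/\bar o}\\
&\le\frac\gamma8\mathcal E+\frac{36b^2\delta^2}{\gamma\bar o}.
\end{aligned}
$$

The last step uses $8\eta\le\gamma/32$ and the arithmetic–geometric mean inequality. The final term is at most $b^2/\mu$, because $36\delta_0^2\mu_0/(\gamma\bar o)=36b\gamma\theta^4\le1$.

Finally,

$$\langle S,Z-Z^\star\rangle=f(X)-f^\star+\langle y,F(X)\rangle-\lambda(k-\|X\|^2),$$

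and $\lambda(k-\|X\|^2)\le0$. This proves (9). □
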